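# Higher-order Multiway Cut Relaxations as Tight as the Local Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Kappes, Speth, Reinelt and Schnörr proved that a multiway cut relaxation is equivalent to the local polytope relaxation for second-order Potts models with arbitrary couplings. We extend this equivalence to all label permutation invariant functions of every order and determine its cost. For a factor of order $N$ with $L$ labels, the $L^N$ inequalities of the local polytope can be replaced by $2^{N+2}L+N^{O(1)}B(N)$ inequalities, where $B(N)$ is the Bell number. The first term is optimal up to an absolute constant. For $L\ge N$, the second is optimal up to the polynomial factor, and for attractive functions the optimal size is $\Theta(2^NL+B(N))$. We also give a description in the original variables which, for fixed order, can be separated in time linear in $L$.

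## 1 Introduction

### 1.1 Overview, Motivation

Many priors for image segmentation depend only on which pixels of a neighborhood share a label. Such *label permutation invariant (LPI)* functions were introduced by Kappes et al. [1]. There are two natural ways to relax the resulting labeling problems:

(i) the *local polytope relaxation*, with a variable for each of the $L^N$ labelings of a factor, and

(ii) a *multiway cut relaxation*, with a variable for each node-label pair and for each of the $B(N)$ partitions of a factor.

By [1, Thm. 7.1], the two agree for $N=2$. The higher-order relaxation of [1] does not have this property. It is weaker in the experiments of [1, Tab. 10], and we show that it can lose a factor of $N/2$ on a single factor. This paper determines what has to be added to (ii) to recover (i), and how small the resulting linear program can be.

### 1.2 Related Work

In the **second-order case**, the relaxations in question go back to Călinescu et al. [2] and to Kleinberg and Tardos [3]. Osokin et al. [4] proved equivalence to the local polytope relaxation for positive couplings, and Kappes et al. [1] removed the sign restriction. Zach and Häne [5] gave compact equivalent relaxations for piecewise linear pairwise priors. Recent progress on multiway cut [6, 7] concerns the integrality gap, which is a different question.

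In the **higher-order case**, the closest work is the reduction of LPI functions in [1, Sec. 4]. Compact relaxations are also known for special classes, such as pattern-based potentials [8] and submodular partition costs [9]. Ene et al. [10] showed that the relaxation of [9] can be strictly weaker than the local polytope relaxation. We know of no earlier equivalence theorem or size lower bound for general LPI functions.

From the **polyhedral** point of view, we use Balas' formulation of unions of polytopes [11] and Yannakakis' correspondence between formulations and nonnegative factorizations [12]. These include the standard route to a formulation whose size is roughly the *product* $B(N)L$, cf. Sec. 3.2. Our use of perfect hashing follows Kaibel et al. [13]. The argument of Sec. 5.1 is the usual normal fan argument for Minkowski sums, cf. [14].

### 1.3 Contribution

1. We prove the equivalence of (i) with a suitable relaxation of type (ii) for all LPI models, without restrictions on order or signs.

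2. We show that $B(N)$ need only enter the size additively. The number of inequalities needed per label is $\Theta(2^N)$, with absolute constants in both bounds.

3. For attractive functions, the higher-order analogue of positive couplings, we give a simple reduction of asymptotically optimal size.

4. We show that finitely many types of terminal and multi terminal constraints, independent of $L$, suffice for each order. For higher-order Potts functions we list them explicitly.

### 1.4 Organization

Sec. 2 contains the definitions and the main theorem. Reductions are presented in Sec. 3, lower bounds in Sec. 4, and separation in Sec. 5. We conclude in Sec. 6. The longest proof is given in the appendix.

## 2 Problem Formulation

### 2.1 Basic Definitions

Let $[n]=\{1,\dots,n\}$, let $\mathbb I(\cdot)$ be the indicator of a predicate, and let $N,L\ge2$. The set of partitions of $[N]$ is denoted by $\Pi_N$, so $|\Pi_N|=B(N)$. The parts of a partition are its *shores*. A labeling $x\in[L]^N$ induces the partition $\pi(x)$ into classes of equal labels. For $S\in\pi(x)$ we write $x_S$ for the common label on $S$.

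**Definition 2.1** (LPI and attractive functions). *An LPI function of order $N$ has the form $x\mapsto\beta_{\pi(x)}$ with $\beta\in\mathbb R^{\Pi_N}$. We call $\beta$ attractive if merging two shores never increases it.*

We consider energies on a node set $\mathcal V$ with arbitrary unary terms and a set $\mathcal F$ of LPI factors,
$$J(x)=\sum_{v\in\mathcal V}\theta_{v,x_v}+\sum_{f\in\mathcal F}\beta^f_{\pi(x_{ne(f)})},$$
where $ne(f)$ denotes the nodes of $f$.

For $x\in[L]^N$ let $\chi(x)=(\mu,s)$ be given by $\mu_{v,l}=\mathbb I(x_v=l)$ and $s_\pi=\mathbb I(\pi(x)=\pi)$. Define
$$Q_{N,L}=\operatorname{conv}\{\chi(x)\mid x\in[L]^N\}.$$
These are the variables of [1]. The edge between node $v$ and the terminal $t_l$ of label $l$ has the variable $y_{t_lv}=1-\mu_{v,l}$, and $s_\pi$ is the variable of the partition $\pi$.

### 2.2 Relaxations

The local polytope relaxation chooses a probability vector $\mu_v$ for each node, and for each factor a distribution on its labelings with these marginals. It minimizes the expected cost. The expectation of $\chi$ ranges over $Q_{N,L}$, so this relaxation can be written as
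$$\min\ \langle\theta,\mu\rangle+\sum_{f\in\mathcal F}\langle\beta^f,s^f\rangle\quad\text{s.t. }(\mu_{ne(f)},s^f)\in Q_{|ne(f)|,L}\quad\forall f\in\mathcal F,\tag{P}$$
with all $\mu_v$ probability vectors. For a model with a single factor, its value is $\min J$.

**Definition 2.2** (Reduction). *A reduction of size $r$ is a system of linear equations and $r$ linear inequalities in $(\mu,s)$ and auxiliary variables. It must force each $\mu_v$ to be a probability vector, and its projection $\widetilde Q$ to $(\mu,s)$ must contain $Q_{N,L}$. It is exact for $\beta$ if, for each fixed $\mu$, minimizing $\langle\beta,s\rangle$ over $\widetilde Q$ and over $Q_{N,L}$ gives the same value.*

Replacing each polytope in (P) by a reduction gives a multiway cut relaxation. If each reduction is exact for its factor, this relaxation has the same optimal value and the same optimal node marginals as (P).

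### 2.3 Main Theorem

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds for all $N,L\ge2$.*

**(a)** *There is a reduction of size at most $2^{N+2}L+N^CB(N)$ whose projection is $Q_{N,L}$. It is exact for every LPI function.*

**(b)** *There is a reduction of size $(2^N-1)L+B(N)$ that is exact for every attractive function.*

**(c)** *Every reduction that is exact for all attractive functions has size at least $2^{N-4}(L-1)$. If $L\ge N$, its size is also at least $B(N)-1$.*

**(d)** *For fixed $N$, the polytope $Q_{N,L}$ is described in the variables $(\mu,s)$ by finitely many types of constraints that do not depend on $L$. They can be separated with $O(L)$ arithmetic operations.*

Part (d) is made precise in Thm. 5.1. Tab. 1 compares the sizes.

| Reduction | size | exact for |
|---|---|---|
| local polytope | $L^N$ | all functions |
| assignments, Sec. 3.2 | $\le(N+1)B(N)L$ | LPI functions |
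| Thm. 2.1(a) | $\le2^{N+2}L+N^CB(N)$ | LPI functions |
| Thm. 2.1(b) | $(2^N-1)L+B(N)$ | attractive functions |
| lower bound, $L\ge N$ | $\Omega(2^NL+B(N))$ | attractive functions |

Table 1: Number of inequalities for one factor of order $N$.

## 3 Reductions for Label Permutation Invariant Functions

### 3.1 Limits of Edge-based Reductions

The reductions of [1, Sec. 4] link $s$ only to the variables $y_{uv}$ of edges between non-terminal nodes. For $N\ge3$, no further constraints on the edge variables can make this exact.

To see this, let $L=N\ge3$ and
$$J(x)=\sum_v\mathbb I(x_v=v)+\mathbb I(|\pi(x)|>1).$$
Then (P) has the value $\min J=1$. Now draw $l\in[N]$ uniformly, give label $l$ to all nodes $v\ne l$, and give another label to node $l$. The mean edge vector $y$ lies in the multiway cut polytope. It has unary cost zero and $y_{uv}=2/N$ for all nodes $u\ne v$.

The same values $y_{uv}$ result from mixing the one-shore partition and the partition into singletons, with weights $1-2/N$ and $2/N$. Let $s$ be this mixture. Then $(y,s)$ satisfies every valid inequality in the edge variables, and every valid inequality in $s$ and the non-terminal edges. Its cost is $2/N$.

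### 3.2 Reduction by Assignments

A labeling is a partition together with an injective assignment of labels to its shores. Balas' construction [11] therefore gives the following description.

**Lemma 3.1.** *We have $(\mu,s)\in Q_{N,L}$ if and only if $\sum_\pi s_\pi=1$ and there are $z^\pi_{S,l}\ge0$, for $S\in\pi\in\Pi_N$ and $l\in[L]$, with*
$$\sum_l z^\pi_{S,l}=s_\pi,\qquad\sum_{S\in\pi}z^\pi_{S,l}\le s_\pi,\qquad\sum_\pi\sum_{S\in\pi:\,v\in S}z^\pi_{S,l}=\mu_{v,l}.\tag{1}$$

*Proof.* Every $\chi(x)$ satisfies the system with $z^\pi_{S,l}=\mathbb I(\pi(x)=\pi,\ x_S=l)$. Conversely, (1) implies $s\ge0$, and $z^\pi=0$ whenever $s_\pi=0$. If $s_\pi>0$, then $z^\pi/s_\pi$ is a fractional bipartite matching that covers all shores of $\pi$. It is thus a convex combination of injective assignments. Mixing these with the weights $s_\pi$ gives $(\mu,s)$. □

### 3.3 Attractive Functions

For attractive functions, the variables of a shore can be shared by all partitions that contain it.

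*Proof of Thm. 2.1(b).* Introduce $z_{S,l}$ for $\emptyset\ne S\subseteq[N]$ and $l\in[L]$, and impose
$$s\ge0,\quad z\ge0,\quad\sum_\pi s_\pi=1,\quad\sum_lz_{S,l}=\sum_{\pi\ni S}s_\pi,\quad\mu_{v,l}=\sum_{S\ni v}z_{S,l}.\tag{2}$$
This system has the claimed size, and every $\chi(x)$ extends to a solution.

Given a solution, draw $\pi$ with probability $s_\pi$. Label each shore $S\in\pi$ independently, using label $l$ with probability $z_{S,l}/\sum_{\pi'\ni S}s_{\pi'}$. The resulting labeling $x$ has marginals $\mu$. Its partition arises from $\pi$ by merging shores, so $\mathbb E\,\beta_{\pi(x)}\le\langle\beta,s\rangle$ for attractive $\beta$. Hence $\mathbb E\chi(x)$ is a point of $Q_{N,L}$ with the same $\mu$ and no larger cost. □

For example, the fourth-order inclusion prior of [1, Sec. 6.3.2] is attractive. System (2) attains its local polytope bound with $15L+15$ inequalities per factor instead of $L^4$.

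### 3.4 General Functions

For general functions, different shores must be kept on different labels. System (1) enforces this separately for every partition and label. To avoid this product, we compare labels only through hash values from a small range. The hash function has to depend on the labeling, however, and a separate copy of the variables $z_{S,l}$ for each hash function would be too expensive. We remove this overhead by a convolution identity over a finite field, so that three families of about $2^NL$ variables suffice. The details, which prove Thm. 2.1(a), are in the appendix.

## 4 Lower Bounds

### 4.1 Slack Functions

Consider a reduction of size $r$. For each labeling $x$, fix a solution that extends $\chi(x)$, and let $g_k(x)\ge0$ be its slack in the $k$-th inequality. Let $J$ consist of unary terms and one factor for which the reduction is exact. As in [12], LP duality gives
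$$J-\min J=\sum_{k=1}^r\lambda_kg_k\qquad\text{for some }\lambda\ge0.\tag{3}$$
This is the only consequence of exactness that we use.

We restrict (3) to labelings with two shores. Let $\mathcal S=\{S\subseteq[N]\mid1\notin S,\ 2\in S\}$, identified with $\{0,1\}^{N-2}$, and let $\pi_S=\{S,[N]\setminus S\}$. For $S\in\mathcal S$ and $l\in[L-1]$, let $x^{S,l}$ have label $l$ on $S$ and label $L$ elsewhere. The function
$$\rho(x)=2\,\mathbb I(x_1\ne L)+2\,\mathbb I(x_2=L)+|\pi(x)|-2$$
vanishes on the labelings $x^{S,l}$ and is at least $1$ on all others.

For an affine function $\phi(S)=\phi_0+\sum_{v\in S\setminus\{2\}}\phi_v$ on $\mathcal S$, define the sum of unary terms
$$\phi^l(x)=\phi_0\,\mathbb I(x_2=l)+\sum_{v\ge3}\phi_v\,\mathbb I(x_v=l).$$
Then $\phi^l(x^{S,l'})=\mathbb I(l'=l)\,\phi(S)$ for $l,l'\in[L-1]$.

### 4.2 Reductions for All Attractive Functions

*Proof of Thm. 2.1(c).* The functions $0$, $|\pi|$ and $|\pi|+\mathbb I(\pi=\pi_0)$ are attractive. By (3), the span of $1,g_1,\dots,g_r$ therefore contains all sums of unary terms and all indicators $\mathbb I(\pi(x)=\pi_0)$. This gives $r\ge N(L-1)$, and $r\ge B(N)-1$ if $L\ge N$. It remains to prove the first bound for $N\ge5$.

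**Test energies.** The function $\phi_S(S')=|S\triangle S'|-1$ is affine. For sufficiently large $R\ge1$, the energy
$$J_{S,l}(x)=\mathbb I(\pi(x)=\pi_S)+\phi_S^l(x)+R\rho(x)$$
has an attractive factor and is positive wherever $\rho$ is. On the remaining labelings,
$$J_{S,l}(x^{S',l'})=\mathbb I(S'=S)+\mathbb I(l'=l)\,(|S\triangle S'|-1).\tag{4}$$
View $\mathcal S\times[L-1]$ as a grid with rows $S'$ and columns $l'$. The function (4) is nonnegative. It vanishes outside the cross formed by row $S$ and column $l$, and also at the center $(S,l)$. In particular $\min J_{S,l}=0$.

Restrict the $g_k$ to the grid and discard those that become zero. Fix a representation (3) for each cell $(S,l)$. Every $g_k$ that it uses with a positive coefficient is supported on the cross minus its center.

**Mixed slacks.** Call $g_k$ *mixed* if its support lies in no single row and in no single column. The support then contains cells $(S_1,l_1)$ and $(S_2,l_2)$ with $S_1\ne S_2$ and $l_1\ne l_2$. Only the crosses centered at $(S_1,l_2)$ and $(S_2,l_1)$ contain both cells. Call a cell *good* if its representation uses no mixed slack. If there are $r_0$ mixed slacks, all but at most $2r_0$ cells are good.

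**Slacks within a column.** Let $r_l$ be the number of slacks supported in column $l$, and let $n_l$ be the number of good cells in that column. Suppose that $(S,l)$ is good. Each slack it uses lies in column $l$ or vanishes there, because its support avoids the center. So the function $\mathbb I(\cdot=S)+\phi_S$ on $\mathcal S$ is in the span of these $r_l$ slacks. The indicators $\mathbb I(\cdot=S)$ are linearly independent, and the affine functions on $\mathcal S$ form a space of dimension $N-1$. Hence $r_l\ge n_l-(N-1)$.

Summing over the columns gives
$$2r\ \ge\ 2r_0+\sum_lr_l\ \ge\ (L-1)\,(2^{N-2}-N+1)\ \ge\ 2^{N-3}(L-1).\qquad\square$$

### 4.3 Reductions for a Single Function

An exponential cost per label can persist when the reduction is tailored to the function.

**Theorem 4.1.** *For $N\ge3$ there is an attractive $\beta$ such that every reduction that is exact for $\beta$ has size $\Omega(2^{N/2}L/\sqrt{N\log N})$.*

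*Proof.* Rothvoß [15, Thm. 4] proved that for each $n$ there is a set $W\subseteq\{0,1\}^n$ such that every extended formulation of $\operatorname{conv}W$ has $\Omega(2^{n/2}/\sqrt{n\log(2n)})$ inequalities. By [12], the same bound holds for the nonnegative rank of its slack matrix.

Take such a set $W\subseteq\mathcal S$, and let $\iota(\pi)=\mathbb I(\pi\notin\{\pi_S\mid S\in W\})$. Then $\beta_\pi=|\pi|+\iota(\pi)$ is attractive. For each facet inequality $\phi\ge0$ of $\operatorname{conv}W$, each $l\in[L-1]$ and small $\varepsilon>0$, the energy $\rho+\iota(\pi(\cdot))+\varepsilon\phi^l$ has factor $\beta$ and minimum zero.

Restrict (3) to the labelings $x^{S,l'}$ with $S\in W$. This writes a block diagonal matrix with $L-1$ copies of the slack matrix as a sum of $r$ nonnegative matrices of rank at most one. Each summand is supported in one block, and the bound follows. □

## 5 Constraints and Separation Procedures

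### 5.1 Terminal and Multi Terminal Constraints

The relaxation in [1, Thm. 7.1] uses constraints that involve a single terminal, and one constraint that sums a piecewise linear expression over all terminals. The same two forms suffice at every order. Write $\mu_{\cdot l}=(\mu_{v,l})_{v\in[N]}$.

**Theorem 5.1.** *For every $N$ there are finite sets $\mathcal T,\mathcal M_1,\dots,\mathcal M_p$ of linear forms on $\mathbb R^N\times\mathbb R^{\Pi_N}$, and linear forms $\ell_1,\dots,\ell_p$ on $\mathbb R^{\Pi_N}$, with the following property. For every $L$, the polytope $Q_{N,L}$ is given by $\sum_\pi s_\pi=1$ and*
$$\ell(\mu_{\cdot l},s)\ge0\qquad\forall\ell\in\mathcal T,\ l\in[L],\tag{5}$$
$$\sum_{l=1}^L\min_{\ell\in\mathcal M_k}\ell(\mu_{\cdot l},s)\ge\ell_k(s)\qquad\forall k\in[p].\tag{6}$$

*Proof.* Let $I=\{(\pi,S)\mid S\in\pi\in\Pi_N\}$. For $\omega=(m,s)$, let $Z(\omega)$ be the set of nonnegative $z\in\mathbb R^I$ with
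$$\sum_{S\in\pi}z_{\pi,S}\le s_\pi\quad\forall\pi,\qquad\sum_{(\pi,S)\in I:\,v\in S}z_{\pi,S}=m_v\quad\forall v.$$
This is a polytope $\{z\mid Az\le D\omega\}$, where $A$ and $D$ depend only on $N$. Put $\omega_l=(\mu_{\cdot l},s)$ and $\tilde s_{\pi,S}=s_\pi$. By Lemma 3.1, membership in $Q_{N,L}$ means that $\sum_\pi s_\pi=1$ and $\tilde s\in Z(\omega_1)+\dots+Z(\omega_L)$.

The set of $\omega$ with $Z(\omega)\ne\emptyset$ is a polyhedral cone, which gives (5). For such $\omega$, let $\sigma_\omega(u)=\max_{z\in Z(\omega)}\langle u,z\rangle$. Given (5), membership in the Minkowski sum is equivalent to
$$\langle u,\tilde s\rangle\le\sum_l\sigma_{\omega_l}(u)\qquad\forall u\in\mathbb R^I.\tag{7}$$

Consider the arrangement of all linear hyperplanes spanned by rows of $A$. The normal cones at the vertices of $Z(\omega)$ cover $\mathbb R^I$, and their boundaries lie in these hyperplanes. So every $\sigma_\omega$ is linear on each closed chamber of the arrangement. It therefore suffices to impose (7) on a finite set of vectors $u$ that contains generators of all chambers. This set depends only on $N$.

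Finally, by LP duality, $\sigma_\omega(u)$ is the minimum of $\langle\lambda,D\omega\rangle$ over the finitely many vertices $\lambda$ of $\{\lambda\ge0\mid A^\top\lambda=u\}$. This gives (6). □

For fixed $N$, evaluating (5) and (6) takes $O(L)$ operations. If (6) fails, choosing a minimizing form for each label yields a violated valid linear inequality. This proves Thm. 2.1(d).

### 5.2 Higher-Order Potts Functions

A higher-order Potts function depends only on whether all labels agree. Its cost is thus an affine function of $y_f=1-s_{\{[N]\}}$.

**Theorem 5.2.** *For probability vectors $\mu_v$ and $y_{t_lv}=1-\mu_{v,l}$, the values of $y_f$ attained in $Q_{N,L}$ are exactly those with*
$$1-\sum_l\min_v(1-y_{t_lv})\ \le\ y_f\ \le\ \min\Big\{1,\ \min_l\sum_vy_{t_lv}\Big\}.\tag{8}$$

*Proof.* The attained values form an interval. All nodes have label $l$ with probability at most $\min_v\mu_{v,l}$, which gives the left inequality. The classical maximal coupling attains it: give all nodes the label $l$ with exactly this probability, and couple the remaining marginals independently.

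The right inequality is a union bound. To attain it, let $M_l=\sum_v\mu_{v,l}$. Consider the nonnegative $N\times L$ matrices with row sums $1$ and column sums between $\lfloor M_l\rfloor$ and $\lceil M_l\rceil$. They form an integral transportation polytope that contains $\mu$. So there is a random labeling with marginals $\mu$ in which each label $l$ occurs $\lfloor M_l\rfloor$ or $\lceil M_l\rceil$ times. Label $l$ then occurs $N$ times with probability $\max\{0,M_l-N+1\}$. Since $\sum_lM_l=N\le2(N-1)$, this is positive for at most one label. Hence $y_f=\min\{1,\min_l(N-M_l)\}$. □

For $N=2$, the left side of (8) is $\frac12\sum_l|y_{t_l1}-y_{t_l2}|$, and we recover [1, Thm. 7.1].

## 6 Conclusion

The equivalence of multiway cut and local polytope relaxations extends to all LPI models, provided that the partition variables are linked to the terminal edges. The cost of this link is $\Theta(2^N)$ inequalities per label, for attractive and general functions alike.

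Systems (1), (2) and (8) can be implemented directly. The reduction of Thm. 2.1(a) is of theoretical interest, since our constant $C$ is large. We do not know whether the factor $N^C$ is necessary, and we have not determined minimal lists of constraints (5) and (6) for $N\ge3$.

## Appendix

We prove Thm. 2.1(a). Put
$$n=3N^2,\qquad m=n+2n^2,\qquad\lambda=\lceil\log_2L\rceil,\qquad H=N\lambda.$$
Choose a prime $q$ with $nmH\le q\le2nmH$, and let $\Gamma=\mathbb F_q^{12}$.

**Patterns and lines.** For a *direction* $i\in[m]$ let $e_i=(1,i,\dots,i^{11})\in\Gamma$. Any twelve of these vectors are linearly independent. A vector has *pattern* $P\subseteq[m]$, where $|P|\le6$, if it equals $\sum_{i\in P}\alpha_ie_i$ with all $\alpha_i\ne0$. Each vector has at most one pattern. Let $\kappa_P$ be the indicator function of the vectors with pattern $P$.

A *line* is a coset of some $\mathbb F_qe_i$. There are $m|\Gamma|/q$ lines. A real function on $\Gamma$ is *coarse* if it is a nonnegative combination of indicators of lines. For $i\notin P$ and $|P|\le5$,
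$$\kappa_P+\kappa_{P\cup\{i\}}\ \text{ is invariant under }\mathbb F_qe_i\text{ and hence coarse},\tag{9}$$
$$\kappa_{P\cup\{i\}}=\kappa_P*\kappa_{\{i\}},\tag{10}$$
where $*$ denotes convolution on $\Gamma$.

Split $[m]$ into sets $\mathcal A,\mathcal C_1,\mathcal D_1,\dots,\mathcal C_n,\mathcal D_n$ of size $n$, and fix $j_b\in\mathcal D_b$ for each $b\in[n]$. Let $Y\subseteq\Gamma$ with $|Y|\le N$. A direction is *occupied* by $Y$ if it lies in the pattern of a difference of two points of $Y$. At most $6\binom N2=n-3N$ directions are occupied. In particular, some $b\in[n]$ is *free* for $Y$, meaning that no direction in $\mathcal C_b\cup\mathcal D_b$ is occupied.

**Lemma A.1.** *For every $Y\subseteq\Gamma$ with $|Y|\le N$ there are a function $p_Y\ge0$ on $\Gamma$ and coarse functions $K_{Y,b}$, $b\in[n]$, with the following properties.*

**(i)** *$K_{Y,b}-\kappa_\emptyset-p_Y*\kappa_{\{j_b\}}$ is coarse.*

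**(ii)** *$\sum_{\xi\in Y}K_{Y,b}(\xi-\gamma)\le1$ for all $\gamma\in\Gamma$.*

**(iii)** *Let $K_b=\max_YK_{Y,b}$, taken pointwise. If $X\subseteq\Gamma$, $|X|\le N$, and $b$ is free for $X$, then $\sum_{\gamma\in X}K_b(\xi-\gamma)\le1$ for all $\xi\in\Gamma$.*

The essential point in (i) is that one factor of the convolution depends only on $Y$ and the other only on $b$.

*Proof.* Choose distinct directions $i_1,i_1',\dots,i_N,i_N'\in\mathcal A$ that are not occupied by $Y$, and set
$$p_Y=\frac1N\sum_{r=1}^N\kappa_{\{i_r,i_r'\}}.$$
Given $b$, write $j=j_b$. Choose an unoccupied $c\in\mathcal C_b$ and distinct unoccupied $k_1,\dots,k_N\in\mathcal D_b\setminus\{j\}$. For $r\in[N]$, let $P^r_0,\dots,P^r_5$ be the sets
$$\emptyset,\quad\{k_r\},\quad\{k_r,j\},\quad\{k_r,j,i_r\},\quad\{k_r,j,i_r,i_r'\},\quad\{j,i_r,i_r'\}.$$
Consecutive sets differ in one element. Define
$$K_{Y,b}=\frac1N\sum_{r=1}^N\sum_{d=0}^5\big(\kappa_{P^r_d}+\kappa_{P^r_d\cup\{c\}}\big).$$
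By (9), this function is invariant under $\mathbb F_qe_c$ and coarse. It equals $1$ on $\mathbb F_qe_c$. Elsewhere it is at most $1/N$, since the $10N$ patterns with $d\ge1$ are distinct.

**(i)** Fix $r$. Among the terms containing $c$, pair the indices $d=(0,1),(2,3),(4,5)$. Among the others, pair $d=(1,2),(3,4)$. Each pair is coarse by (9). The two remaining terms are $\kappa_\emptyset$ and, by (10), $\kappa_{\{i_r,i_r'\}}*\kappa_{\{j\}}$. Averaging over $r$ proves (i).

**(ii)** If all summands are at most $1/N$, we are done. Otherwise $\xi-\gamma\in\mathbb F_qe_c$ for some $\xi\in Y$, and this summand is $1$. For any other $\xi'\in Y$, invariance gives $K_{Y,b}(\xi'-\gamma)=K_{Y,b}(\xi'-\xi)$. This is zero, because every nonempty pattern in the definition of $K_{Y,b}$ contains an unoccupied direction.

**(iii)** We may again assume that some summand exceeds $1/N$. Then $\xi-\gamma\in\mathbb F_qe_c$ for some $\gamma\in X$ and $c\in\mathcal C_b$, and this summand is $1$. Suppose that $K_b(\xi-\gamma')>0$ for another $\gamma'\in X$. Then $\xi-\gamma'$ has a pattern $P$ of size at most five that lies in $\mathcal C_b$ or meets $\mathcal D_b$. Hence $\gamma-\gamma'$ has a nonempty pattern $P'$ with $P\setminus\{c\}\subseteq P'\subseteq P\cup\{c\}$. In both cases $P'$ meets $\mathcal C_b\cup\mathcal D_b$, although $b$ is free for $X$. So all other summands vanish. □

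*Proof of Thm. 2.1(a).* Let $M=\lceil L/|\Gamma|\rceil$. We construct a reduction for the label set $\Gamma\times[M]$, whose size $L'$ satisfies $\max\{L,N\}\le L'\le L+|\Gamma|$. Setting $\mu_{v,l}=0$ for the surplus labels then gives $Q_{N,L}$. We write labels as $l=(\hat l,\bar l)$.

We will find nonnegative functions $g_1,\dots,g_r$ of the labeling whose cone contains every nonnegative function of the form
$$E(x)=\beta_{\pi(x)}-\sum_{S\in\pi(x)}a(S,x_S),\tag{11}$$
where the numbers $\beta_\pi$ and $a(S,l)$ are arbitrary reals. This suffices, as in [12]. Indeed, intersect the affine hull of the points $(\chi(x),g(x))$ with the $r$ inequalities $g\ge0$. The slack of any inequality valid for $Q_{N,L'}$ has the form (11). Its representation by the $g_k$ holds on the whole affine hull, so the inequality holds on the intersection. The projection is therefore $Q_{N,L'}$.

**Hashing.** There is a family $\mathcal H$ of at most $H$ maps $[M]\to[N^2]$ such that every subset of size at most $N$ is mapped injectively by some member. To see this, note that a random map fails on a given subset with probability less than $1/2$, and that there are at most $L^N\le2^H$ nonempty subsets to consider.

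For each labeling $x$, fix an index $b(x)$ that is free for $\{\hat x_v\mid v\in[N]\}$, and a map $h_x\in\mathcal H$ that is injective on $\{\bar x_v\mid v\in[N]\}$. The pair $\tau(x)=(b(x),h_x)$ is the *type* of $x$. There are at most $nH$ types.

**Generators.** We use the following functions of $x$. Those in (G1)–(G4) are defined to be zero if $S\notin\pi(x)$.

- (G1) $\mathbb I(x_S=l)$, for all nonempty $S\subseteq[N]$ and labels $l$.
- (G2) $\kappa_{\{j_{b(x)}\}}(\hat l-\hat x_S)\,\mathbb I(\bar x_S=\bar l)$, for all $S$ and $l$.
- (G3) $\mathbb I(\tau(x)=\tau,\ \hat x_S\in\Lambda,\ \bar x_S=\nu)$, for all $S$, types $\tau$, lines $\Lambda$ and $\nu\in[M]$.
- (G4) $\mathbb I(\pi(x)=\pi,\ \tau(x)=\tau,\ \hat x_S=\gamma,\ h_x(\bar x_S)=k,\ h'(\bar x_S)=k')$, for all $\pi$, $\tau$, $S\in\pi$, $\gamma\in\Gamma$, $h'\in\mathcal H$ and $k,k'\in[N^2]$.
- (G5) $\mathbb I(\pi(x)=\pi,\ \tau(x)=\tau)\big(1-\sum_{S\in\pi(x)}K_{b(x)}(\xi-\hat x_S)\,\mathbb I(h_x(\bar x_S)=k)\big)$, for all $\pi$, $\tau$, $\xi\in\Gamma$ and $k\in[N^2]$.

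Only the nonnegativity of (G5) needs an argument. All shores with $h_x(\bar x_S)=k$ have the same $\bar x_S$, and hence different $\hat x_S$. Lemma A.1(iii) applies.

Each of (G1)–(G3) has at most $2^NL'$ members; for (G3) this uses $q\ge nmH$. The families (G4) and (G5) together have at most $2nH^2N^5|\Gamma|B(N)$ members. Since $2^N\le2B(N)$ and $|\Gamma|\le(N\lambda)^{O(1)}$, there is an absolute constant $c_1$ with
$$r\le3\cdot2^NL+(N\lambda)^{c_1}B(N).$$
Let $c_2\ge4$ be a sufficiently large absolute constant. If $\lambda\le N^{c_2}$, the last term is at most $N^CB(N)$ with $C=c_1(c_2+1)$. Otherwise $\lambda>2^{c_2}$ and $B(N)\le2^{N^2}\le2^{\sqrt\lambda}$, so the last term is at most $\lambda^{2c_1}2^{\sqrt\lambda}\le2^{\lambda-1}\le L$. In both cases $r$ is as claimed.

Now let $E\ge0$ have the form (11). We decompose it in three steps.

**Step 1: Truncation.** For each $S$, let $T_S$ be a set of $N$ labels with the largest values $a(S,l)$, and let $\alpha_S$ be the smallest of these $N$ values. The weights $w(S,l)=\max\{0,a(S,l)-\alpha_S\}$ vanish outside $T_S$. With $d_\pi=\beta_\pi-\sum_{S\in\pi}\alpha_S$ we have
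$$E(x)=d_{\pi(x)}-\sum_{S\in\pi(x)}w(S,x_S)+\sum_{S\in\pi(x)}\max\{0,\alpha_S-a(S,x_S)\}.\tag{12}$$
The last sum lies in the cone of (G1).

**Step 2: Replacing the label indicators.** Let $Y_S=\{\hat l\mid l\in T_S\}$, and choose $h_S\in\mathcal H$ injective on $\{\bar l\mid l\in T_S\}$. For $l\in T_S$ and $S\in\pi(x)$ define
$$\psi_{S,l}(x)=K_{Y_S,b(x)}(\hat l-\hat x_S)\;\mathbb I\big(h_x(\bar x_S)=h_x(\bar l),\ h_S(\bar x_S)=h_S(\bar l)\big),$$
and let $\psi_{S,l}(x)=0$ otherwise. We claim that, for $l\in T_S$, the function $\psi_{S,l}-\mathbb I(x_S=l)$ lies in the cone of (G2) and (G3).

First consider the part of $\psi_{S,l}$ on which $\bar x_S\ne\bar l$. For fixed type and fixed $\bar x_S$, it is a coarse function of $\hat x_S$. So it lies in the cone of (G3). By Lemma A.1(i), the part on which $\bar x_S=\bar l$ is the sum of $\mathbb I(x_S=l)$, a function in the cone of (G3), and
$$\sum_{\gamma\in\Gamma}p_{Y_S}(\hat l-\gamma)\;\kappa_{\{j_{b(x)}\}}(\gamma-\hat x_S)\,\mathbb I(\bar x_S=\bar l).$$
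The coefficients $p_{Y_S}(\hat l-\gamma)$ are nonnegative and independent of $x$, so this sum lies in the cone of (G2). This proves the claim.

By (12) and the claim, it remains to represent
$$E'(x)=d_{\pi(x)}-\sum_{S\in\pi(x)}\sum_lw(S,l)\,\psi_{S,l}(x).$$

**Step 3: Matching duality.** Fix a partition $\pi$. Consider the bipartite graph that joins each $S\in\pi$ to the labels in $T_S$, with weights $w$. Since $|T_S|=N\ge|\pi|$, every matching extends to one that covers all shores, without losing weight. The extension is a labeling $x^*$ with partition $\pi$, and by (12) its weight is $d_\pi-E(x^*)\le d_\pi$.

By LP duality for bipartite matchings, there are $u_S,u'_l\ge0$ with $u_S+u'_l\ge w(S,l)$ and $\sum_{S\in\pi}u_S+\sum_lu'_l\le d_\pi$. Increase one $u_S$ to make the last inequality an equation. On the labelings with partition $\pi$ we then have
$$E'=\sum_{S\in\pi}u_S\Big(1-\sum_l\psi_{S,l}\Big)+\sum_lu'_l\Big(1-\sum_{S\in\pi}\psi_{S,l}\Big)+\sum_{S\in\pi}\sum_l\big(u_S+u'_l-w(S,l)\big)\psi_{S,l}.\tag{13}$$

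Also fix a type $\tau=(b,h)$, and multiply all functions by $\mathbb I(\pi(x)=\pi,\ \tau(x)=\tau)$. Then any nonnegative function of the triple $(\hat x_S,h(\bar x_S),h_S(\bar x_S))$ lies in the cone of (G4). We treat the three kinds of terms in (13).

- Each $\psi_{S,l}$ is such a function.
- So is $1-\sum_l\psi_{S,l}$. It is nonnegative by Lemma A.1(ii), because the labels $l\in T_S$ with $h_S(\bar l)=h_S(\bar x_S)$ have the same $\bar l$ and hence different $\hat l\in Y_S$.
- The function $1-\sum_{S\in\pi}\psi_{S,l}$ equals the generator (G5) with $\xi=\hat l$ and $k=h(\bar l)$, plus
$$\sum_{S\in\pi}\Big(K_b(\hat l-\hat x_S)\,\mathbb I\big(h(\bar x_S)=h(\bar l)\big)-\psi_{S,l}(x)\Big).$$
Since $K_b\ge K_{Y_S,b}$, each summand is a nonnegative function of the triple for $S$.

Summing over all $\pi$ and $\tau$ shows that $E'$ lies in the cone of (G4) and (G5). □
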